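# Learning non-Markovian noise in many-body quantum simulators without interrupting them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montañà-López, Elben, Choi and Trivedi learn the memory kernels of a Gaussian environment by inserting a layer of gates halfway through the evolution of a quantum simulator. We ask for which simulators these gates can be omitted. For a translation-invariant target Hamiltonian and weak, finite-range, analytic kernels, we show that they can be omitted for every noise range if and only if the target has no strictly local conserved operator. In that case product states and final Pauli measurements recover the kernels with a number of samples logarithmic in the system size. Otherwise, two different environments generate the same channel at all times. The same criterion holds at any noise strength if the simulator can be run at two speeds. For two-body Hamiltonians with on-site baths, we also give an exact criterion that needs neither weak noise, translation invariance nor a second speed.

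## I. Introduction

The simplest experiment on an analog quantum simulator prepares a product state, lets it evolve and measures every qubit. Such experiments suffice to learn local Hamiltonians and Lindbladians on $N$ qubits from $O(\log N)$ samples [2–4].

Montañà-López, Elben, Choi and Trivedi [1] extended this scaling to stationary Gaussian environments with memory. They estimate the derivatives $K_{ab}^{(m)}(0)$, $m\le M$, of the memory kernels from $e^{O(M^2\log M)}\epsilon^{-2}\log(N/\delta)$ samples. Their protocol has one ingredient that the Markovian ones lack: a layer $W$ of site-selective gates in the middle of the evolution. Without it, part of every odd derivative drops out of the Dyson series at the order where that derivative first appears.

One might expect some intervention to be unavoidable. The channels from time $0$ to time $t$ do not in general determine the multi-time statistics of an open system [5–7], and spectroscopy of quantum noise usually relies on control pulses [8].

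The closest positive result is due to Ivander, Lindoy and Lee [9]. They recover a time-discretized influence functional recursively from the reduced propagators, and observe that the recursion degenerates for pure dephasing. Their procedure uses the full propagator, whose size is exponential in $N$. Identifiability has also been studied within a parametric two-qubit model [10]. We know of no earlier criterion for many-body systems, and of no gate-free protocol with a guarantee comparable to that of Ref. [1].

Here we ask whether the information that $W$ reveals is really missing from the uninterrupted evolution. Usually it is not. A kernel connects two coupling operators at different times, and in between the simulator's own Hamiltonian transforms one of them. This does the work of $W$, provided that the operator spreads. We prove that spreading can fail only when the Hamiltonian has a strictly local conserved operator, and that such an operator does hide some noise completely.

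Section II defines the model and Section III states the results. Section IV constructs the measurements, and Section V bounds the number of samples. The appendices contain the remaining proofs.

## II. Describing the noisy simulator

### A. Model

The $N=L^D$ qubits sit on a $D$-dimensional torus. The simulator targets a known, finite-range, translation-invariant Hamiltonian $H_0$; a finite unit cell is allowed. Fix $R$ at least as large as the range of $H_0$, and let $\mathcal P$ be the set of non-identity Pauli strings of diameter at most $R$. Following Ref. [1], the actual Hamiltonian is

$$H(t)=H_0+\sum_{a\in\mathcal P}\mu_aP_a+\sum_{a\in\mathcal P_{SE}}P_aA_a(t).\tag{1}$$

The $\mu_a$ are unknown coherent errors. The set $\mathcal P_{SE}\subseteq\mathcal P$ is translation invariant, and equals $\mathcal P$ unless stated otherwise.

The environment is centered, stationary, Gaussian and initially uncorrelated with the qubits. Its kernels are $K_{ab}(t)=\langle A_a(t)A_b(0)\rangle$. They vanish unless the joint support of $P_a$ and $P_b$ has diameter at most $R$, in which case we call the pair $(a,b)$ *allowed*. Neither $\mu$ nor $K$ need be translation invariant.

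For a Laurent series $f=\sum_m f_mt^m$, define

$$\|f\|_\rho=\sum_m|f_m|\rho^m,\qquad \bar f=\sum_m f_m^*t^m .$$

This norm is submultiplicative. For an array we take the maximum over its entries. We assume that on $[0,1]$ each kernel is given by a power series, and that

$$\|K\|_{1}\le g,\qquad \max_a|\mu_a|\le\nu\le1.\tag{2}$$

Only $t\ge0$ enters, so pseudomode kernels, which have a kink at $t=0$, are included. Constants $C,c$ never depend on $N$, $\epsilon$, $\delta$ or $\rho$.

### B. The learning problem

A *gate-free* experiment prepares a product of Pauli eigenstates, evolves under Eq. (1), and measures each qubit in a Pauli basis. Let $\mathcal E(t)$ be the reduced evolution in the Heisenberg picture, and let $\operatorname{tr}$ be the trace normalized by $\operatorname{tr}\mathbb 1=1$. Gate-free experiments give access to the time traces

$$f_{IO}(t)=\operatorname{tr}\big(P_I\,\mathcal E(t)[P_O]\big).$$

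The task is to recover $\mu$ and $K$ from them.

Write $\mathcal L=i[H_0,\cdot\,]$ and $\alpha_t=e^{t\mathcal L}$. A *local conserved operator* is a nonzero traceless operator $Q$ on the infinite lattice $\mathbb Z^D$, with finite support, such that $\mathcal LQ=0$. Extensive charges, such as the magnetization or the charges of an integrable chain, do not count.

## III. Results

### A. Weak noise

**Proposition 1.**

*(a) Suppose $H_0$ has no local conserved operator. For every $R$ and $\kappa\in(0,1]$ there are $g,\nu,\rho>0$ and $L_0$ such that the following holds for all $L\ge L_0$ and all models satisfying Eq. (2). A gate-free protocol with evolution times at most $1$ and*

$$N_S=O\big(\epsilon^{-2-\kappa}\log(N/\delta)\big)$$

*samples returns, with probability at least $1-\delta$, estimates satisfying $\max_a|\hat\mu_a-\mu_a|\le\epsilon$ and $\|\hat K-K\|_\rho\le\epsilon$.*

*(b) Suppose $H_0$ has a local conserved operator. There is an $R$ such that, for every $g>0$ and all large $L$, two environments satisfying Eq. (2) have different $K^{(1)}(0)$ but the same $\mathcal E(t)$ for all $t\ge0$.*

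The noise threshold in (a) does not depend on $N$. The classical postprocessing takes time $O(NN_S)+N(1/\epsilon)^{O(\log\log(1/\epsilon))}$.

The norm $\|\cdot\|_\rho$ controls the kernel uniformly on $[0,\rho]$. It also controls the $m$-th derivative at zero, up to a factor $m!\rho^{-m}$. The first $M$ derivatives therefore cost

$$e^{O(M\log M)}\,\epsilon^{-2-\kappa}\log(N/\delta)$$

samples, which improves on the dependence on $M$ in Ref. [1].

Letting $\epsilon\to0$ shows that $\mathcal E$ determines $K$ near zero. For kernels that are real analytic on $(0,\infty)$, it then determines $K$ everywhere. Within this class, the uninterrupted evolution fixes the entire process tensor.

Part (a) applies to the XY, Heisenberg and transverse-field Ising models in every dimension (Appendix B). Part (b) applies to commuting Hamiltonians, to gauge theories with a Gauss law and to Kitaev's honeycomb model.

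### B. Noise of arbitrary strength

**Proposition 2.** *The conclusion of Proposition 1(a) holds for every fixed $g$, with $\nu$ and $\rho$ depending on $g$, in each of the following cases.*

*(a) No nonzero finite linear combination $B$ of strings in $\mathcal P_{SE}$ has $\mathcal LB\in\operatorname{span}\mathcal P_{SE}$.*

*(b) $H_0$ has no local conserved operator, and gate-free experiments with the same environment are also available for the target $\lambda H_0$, for one fixed $\lambda\ne1$. The coherent errors may differ between the two settings.*

*In both cases, any fixed number of derivatives can be learned from $\epsilon^{-2}\operatorname{polylog}(1/\epsilon)\log(N/\delta)$ samples.*

In (b) one may take $\lambda=0$, an idle device. The counterexample of Proposition 1(b) works for all $\lambda$ at once. With two speeds, our criterion is thus necessary and sufficient at every noise strength.

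Case (a) covers arbitrary single-qubit couplings in the XY and Heisenberg models. It also covers every real $H_0$ without local conserved operators whose couplings are real Pauli strings, because $\mathcal LB$ then contains only imaginary strings. An example is the transverse-field Ising model with dephasing and noise in all its control parameters.

Our last result holds on any graph, without translation invariance.

**Proposition 3.** *Let the system Hamiltonian $H_S$ consist of one- and two-qubit terms, with each qubit interacting with at least two others. Let each qubit couple through $\sigma^x,\sigma^y,\sigma^z$ to its own independent Gaussian bath, with kernels analytic at $0^+$ and of any strength. Then $\mathcal E$ determines all derivatives $K^{(m)}_{ab}(0)$, for all such baths, if and only if no nonzero traceless single-qubit operator commutes with $H_S$.*

## IV. Measurement strategy

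### A. An exact equation for the time traces

Expand $\mathcal E(t)$ in its Dyson series and apply Wick's theorem. The result is a sum of compositions $v_n\circ\dots\circ v_1$, integrated over $t>t_1>\dots>t_n>0$. Each vertex $v_i$ is one of the following:

- the target generator $\mathcal L$;
- a coherent error $i\mu_a[P_a,\cdot\,]$;
- one end of a *chord*, that is, of a Wick contraction.

The later end of a chord, at time $t_i$, applies $[P_a,\cdot\,]$. Its earlier end, at time $t_j$, applies

$$Y\mapsto K_{ab}(t_i-t_j)\,YP_b-\bar K_{ab}(t_i-t_j)\,P_bY .$$

Call every vertex other than $\mathcal L$ an *error vertex*. Let $\mathcal T(t)$ be the sum of the terms with at least two vertices whose first and last vertices are error vertices, pinned at times $t$ and $0$.

**Lemma 1.** *With products denoting composition,*

$$\mathcal T=\mathcal E''-\mathcal L\mathcal E'-\mathcal E'\mathcal L+\mathcal L\mathcal E\mathcal L.\tag{3}$$

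*Proof.* Sum the target vertices before the first and after the last error vertex. Chords depend only on time differences, so with $\mathcal V=i\sum_a\mu_a[P_a,\cdot\,]$,

$$\mathcal E(t)=\alpha_t+\int_0^t\alpha_{t-s}\mathcal V\alpha_s\,ds+\int_0^t\alpha_{t-s}\int_0^s\mathcal T(u)\,\alpha_{s-u}\,du\,ds .$$

Hence $\mathcal G:=\mathcal E'-\mathcal L\mathcal E=\mathcal V\alpha_t+\int_0^t\mathcal T(u)\alpha_{t-u}\,du$, and $\mathcal G'-\mathcal G\mathcal L=\mathcal T$. ∎

This is the T-matrix form of Dyson's equation. It expresses each local matrix element of $\mathcal T$ through $O(1)$ local time traces and their first two derivatives.

The leading part of $\mathcal T$ has one chord spanning the whole interval and no other errors. It is analogous to the "crest" term of Ref. [9]. We write

$$\mathcal T(t)=\Phi_t\big(K(t),\bar K(t)\big)+\mathcal N(\mu,K)(t),$$

$$\Phi_t(k,k')[O]=\sum_{a,b}\Big(k_{ab}\,\alpha_t([P_a,O])\,P_b-k'_{ab}\,P_b\,\alpha_t([P_a,O])\Big).\tag{4}$$

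Every term of $\mathcal N$ has at least two *error factors*, each a chord or a coherent error.

### B. Local tomography

Any superoperator can be written as $\mathcal M[O]=\sum_{P,Q}\chi_{PQ}(\mathcal M)\,POQ$, where $P,Q$ run over Pauli strings. Extend the arrays $k,k'$ by zero to all pairs of strings, and set $\Theta_{PQ}(t)=\operatorname{tr}(Q\,\alpha_{-t}P)$.

**Lemma 2.** *For $P,Q\neq\mathbb 1$,*

$$\chi_{PQ}\big(\alpha_{-t}\Phi_t(k,k')\big)=(k\Theta)_{PQ}+(k'\Theta)_{QP}.\tag{5}$$

*If a region $X$ contains all sites within distance $R$ of the supports of $P$ and $Q$, this quantity equals*

$$4^{-|X|}\sum_{O\text{ Pauli on }X}\operatorname{tr}\big(\alpha_t(QOP)\,\Phi_t(k,k')[O]\big).\tag{6}$$

*Proof.* By Eq. (4), $\alpha_{-t}\Phi_t[O]$ equals

$$\sum_{a,b}\big(k_{ab}\,P_aO\,\alpha_{-t}(P_b)+k'_{ab}\,\alpha_{-t}(P_b)\,OP_a\big)$$

plus terms that multiply $O$ on one side only. This gives Eq. (5).

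Averaging $OYO$ over the Pauli strings $O$ on $X$ removes all components of $Y$ that act nontrivially on $X$. Therefore

$$4^{-|X|}\sum_O\operatorname{tr}(QOP\,\mathcal M[O])=\sum_S\chi_{PS,QS}(\mathcal M),$$

where $S$ runs over strings outside $X$. For $\mathcal M=\alpha_{-t}\Phi_t$, Eq. (5) shows that a nonzero term requires $PS$ or $QS$ to have diameter at most $R$. This forces $S=\mathbb 1$. Moving $\alpha_{-t}$ to the other factor in the trace gives Eq. (6). ∎

Equation (5) shows both why Ref. [1] needs a gate and how to avoid it. At $t=0$ we have $\Theta=\mathbb 1$, so only $k+k'^T$ is visible. For $Q\notin\mathcal P_{SE}$, however, the second term vanishes at every $t$:

$$\chi_{P_aQ}=\operatorname{tr}\big(Q\,\alpha_{-t}B_a\big),\qquad B_a=\sum_bk_{ab}P_b.\tag{7}$$

The complex row $(k_{ab})_b$ is thus recorded in the part of $B_a$ that evolves out of the coupling set. For example, take independent dephasing baths and a field $h\sigma^x_j$. The choice $P_a=\sigma_j^z$, $Q=\sigma_j^y$ gives $-2ht\,k_{aa}+O(t^2)$, which includes the imaginary part of the kernel.

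For general couplings, we must know that every $B_a\ne0$ leaves such a record. We may not treat $B_a$ as fixed, because in Eq. (4) it depends on $t$. The next lemma, proved in Appendix B, provides what is needed.

**Lemma 3.** *Suppose $H_0$ has no local conserved operator, and let $\mathcal S$ be a finite set of non-identity Pauli strings on $\mathbb Z^D$. For every $R$ there is a set $\mathcal Q$ of $|\mathcal S|$ strings, each of diameter greater than $R$, such that $\det[\Theta_{PQ}(t)]_{P\in\mathcal S,Q\in\mathcal Q}$ does not vanish identically near $t=0$.*

### C. Reading out the kernels

A *readout of order $r$* for $k_{ab}$ is a functional

$$\ell_{ab}(\mathcal T)=\sum_{I,O}c_{IO}(t)\operatorname{tr}\big(P_I\mathcal T(t)[P_O]\big)$$

with three properties:

1. It has $O(1)$ terms, whose strings have weight $O(1)$.
2. Each $t^rc_{IO}(t)$ is a polynomial with bounded degree and coefficients.
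3. For all constant arrays $k,k'$ on allowed pairs,
$$\ell_{ab}\big(\Phi_t(k,k')\big)=k_{ab}+O(t).\tag{8}$$

Here $O(t^n)$ denotes a series with no power below $t^n$. We use the same term for other linear functions of $(k,k')$. With two speeds, a readout is a sum of two such functionals, one for each setting.

Let $y_{PQ}$ be the functional in Eq. (6), with $\alpha_t(QOP)$ replaced by its Taylor polynomial of degree $r$. It is local, and it returns Eq. (5) up to $O(t^{r+1})$. Let $\mathcal S_a$ be the set of $P_b$ for which $(a,b)$ is allowed.

**Case 1: Proposition 1(a).** Apply Lemma 3 to $\mathcal S_a$, obtaining a set $\mathcal Q_a$. The corresponding square block of $\Theta(t)$ has a meromorphic inverse. There are finitely many $a$ up to translation, so all these inverses have poles of order at most some $r$ at zero. Let $J(t)$ be the inverse with its positive powers of $t$ removed. By Eq. (7),

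$$\ell_{ab}=\sum_{Q\in\mathcal Q_a}y_{P_aQ}\,J_{Qb}(t)$$

is a readout of order $r$.

**Case 2: Proposition 2(a).** Write $\Theta=\mathbb 1-t\Omega+O(t^2)$, where $\Omega_{PQ}=\operatorname{tr}(Q\,\mathcal LP)$. By hypothesis, the rows of $\Omega$ indexed by $\mathcal S_a$ remain independent when restricted to columns outside $\mathcal P_{SE}$. Choose $\mathcal Q_a$ among those columns to form an invertible block. The construction of Case 1 then has $r=1$.

**Case 3: Proposition 2(b).** The matrix $\Omega$ is antisymmetric, with finitely many nonzero entries in each row. At speed $\lambda$, Eq. (5) becomes

$$(k+k'^T)-\lambda t\,(k\Omega-\Omega k'^T)+O(t^2).$$

Comparing the two speeds gives readouts of order $1$ for the entries of $k+k'^T$ and of $k\Omega-\Omega k'^T$. Combining them gives readouts for the entries of $\Xi=k\Omega+\Omega k$. Now

$$k\Omega^n-(-\Omega)^nk=\sum_{j=0}^{n-1}(-\Omega)^j\,\Xi\,\Omega^{n-1-j}.$$

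The columns of $k$ indexed by $Q\notin\mathcal P$ vanish. For such $Q$, the quantity $(k\Omega^n)_{P_aQ}=\operatorname{tr}(Q\,\mathcal L^nB_a)$ therefore has a readout of order $1$. By Lemma 3, these functionals of $B_a$ separate the points of $\operatorname{span}\mathcal S_a$. A finite linear combination of them equals $k_{ab}$, so again $r=1$.

Each construction uses finitely many commutators with $H_0$. It therefore carries over from $\mathbb Z^D$ to every sufficiently large torus.

### D. Parallelizing the measurements

By Lemma 1, the readouts require $O(N)$ time traces of bounded weight. So do the coherent errors [2]. If a single-qubit Pauli $P_O$ anticommutes with $P_a$ and $P_I=iP_aP_O$, then $f'_{IO}(0)$ is twice the coefficient of $P_a$ in the system Hamiltonian.

We estimate all traces together by randomization, as in Ref. [3]. Prepare each qubit in a uniformly random Pauli eigenstate and measure it in a uniformly random Pauli basis. If the bases match $P_I$ and $P_O$ on their supports, record $3^{|I|+|O|}$ times the product of the corresponding input and output signs. Otherwise record zero.

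This variable is bounded and has mean $f_{IO}(t)$. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log(N/\delta))$ runs give all required traces at one time to precision $\eta$.

## V. Sample complexity analysis

We need one bound on the Dyson series, proved in Appendix A, and one on polynomial fits. Write $|\mu|=\max_a|\mu_a|$.

**Lemma 4.** *There are $t_0\in(0,1]$ and $C$, depending on $g$ only through an upper bound, with the following property. Let $\rho\le t_0$, $|\mu|,|\tilde\mu|\le\nu$ and $\|K\|_\rho,\|\tilde K\|_\rho\le2g$, and let $P_O$ have bounded weight. Expand $\mathcal E[P_O]$ or $\mathcal T[P_O]$ into terms proportional to single Pauli strings. Then the $\rho$-norms of their coefficients sum to at most $C$. Moreover,*

$$\big\|\operatorname{tr}\big(P_I(\mathcal N(\mu,K)-\mathcal N(\tilde\mu,\tilde K))[P_O]\big)\big\|_\rho\le C(\nu\rho+g\rho^2)\|K-\tilde K\|_\rho+C|\mu-\tilde\mu| .$$

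Here the series defines $\mathcal N$ for arbitrary arrays on allowed pairs, whether or not they come from an environment. The next lemma adapts the interpolation method of Ref. [3] to our norm.

**Lemma 5.** *Suppose $\|f\|_{t_0}\le C$, and that $f$ is known to precision $4^{-d}$ at the $d+1$ Chebyshev nodes of $[0,t_0/4]$. For $\rho\le t_0/8$, the interpolating polynomial $\hat f$ satisfies*

$$\|\hat f-f\|_{2\rho}\le Cd\,e^{cd\sqrt\rho}\,4^{-d}.$$

*Proof.* Let $p$ be the Taylor polynomial of $f$ of degree $d$, so that $\|f-p\|_{t_0/4}\le C4^{-d}$. The Lebesgue constant of the nodes is $O(\log(d+1))$ [11]. Hence $q=\hat f-p$ satisfies $\sup_{[0,t_0/4]}|q|\le Cd4^{-d}$.

V. Markov's inequality [11] states that $|q^{(m)}(0)|\le(8/t_0)^mT_d^{(m)}(1)\sup|q|$, where $T_d$ is the Chebyshev polynomial. Summing over $m$ gives $\|q\|_{2\rho}\le T_d(1+16\rho/t_0)\sup|q|$. Finally, $T_d(1+x)\le e^{d\sqrt{2x}}$. ∎

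**Proof of Propositions 1(a) and 2.** Take readouts of order $r$, and define $F$ and $G$ by

$$F_{ab}=\ell_{ab}(\mathcal T)=K_{ab}+G_{ab}(\mu,K).\tag{9}$$

*The map $G$ is a contraction.* The linear part of $G_{ab}$ is

$$\ell_{ab}\big(\Phi_t(K,\bar K)\big)-K_{ab}=\sum_{a',b'}\big(u_{a'b'}K_{a'b'}+u'_{a'b'}\bar K_{a'b'}\big).$$

By Lemma 4, the $t_0$-norms of the series $u,u'$ sum to at most $C$. By Eq. (8), these series contain only positive powers of $t$, so their $\rho$-norms sum to at most $C\rho$. For the nonlinear part we use Lemma 4 and $\|c_{IO}\|_\rho\le C\rho^{-r}$. Together,

$$\|G(\mu,K)-G(\tilde\mu,\tilde K)\|_\rho\le\theta\|K-\tilde K\|_\rho+C\rho^{-r}|\mu-\tilde\mu|,$$

$$\theta=C\big(\rho+\nu\rho^{1-r}+g\rho^{2-r}\big).\tag{10}$$

We arrange that $\theta\le1/2$, $\rho\le t_0/8$ and $c\sqrt\rho\le(\kappa/8)\log4$. For Proposition 1(a), fix the constants for $g\le1$, choose $\rho$, and then take $\nu$ and $g$ small. For Proposition 2 we have $r=1$, so for any $g$ it suffices to take $\rho$ and $\nu$ small.

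*Estimation.* Apply Lemma 5 to all required traces. By Section IV D, this costs

$$N_S=O\big(d\,16^d\log(Nd/\delta)\big)\tag{11}$$

samples. Insert the fits into Eqs. (3) and (9) to obtain $\hat F$. Obtain $\hat\mu$ from their first derivatives, and clip it to $[-\nu,\nu]$. Since $\|f^{(j)}\|_\rho\le C\rho^{-j}\|f\|_{2\rho}$ for $j\le2$,

$$\|\hat F-F\|_\rho+C\rho^{-r}|\hat\mu-\mu|+g4^{-d}\le\eta:=Cd\,\rho^{-r-2}e^{cd\sqrt\rho}\,4^{-d}.\tag{12}$$

*Inversion.* Let $\Pi$ keep the powers $t^0,\dots,t^d$ of a series. It does not increase norms, and $\|K-\Pi K\|_\rho\le g4^{-d}$. Iterate

$$K_{[0]}=0,\qquad K_{[j+1]}=\Pi\big(\hat F-G(\hat\mu,K_{[j]})\big).$$

Put $e_j=\|K_{[j]}-K\|_\rho$, so that $e_0\le g$. If $e_j\le g$, then $\|K_{[j]}\|_\rho\le2g$, and Eqs. (9), (10) and (12) give $e_{j+1}\le\eta+e_j/2$.

Choose the least $d\ge1$ with $3\eta\le\min(\epsilon,g)$. By induction, $e_j\le g$ for all $j$, and $e_j\le3\eta$ after $O(d)$ steps. Our choice of $\rho$ gives $4^d=O(\epsilon^{-1-\kappa/3})$, so Eq. (11) is the claimed bound.

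Each iteration needs only the Dyson terms with at most $d+r$ unpinned vertices. For each pair $(a,b)$ there are $e^{O(d\log d)}$ of them, and each is the integral of a polynomial over a simplex. This gives the stated running time.

*Fixed derivatives.* When $r=1$, decreasing $\rho$ only decreases $\theta$. We may then take $\rho$ proportional to $d^{-2}$, which makes $e^{cd\sqrt\rho}$ bounded. The error in the $M$-th derivative is at most $3M!\rho^{-M}\eta=d^{O(M+1)}4^{-d}$. Equation (11) now gives the last claim of Proposition 2. ∎

## VI. Conclusion and outlook

Under the assumptions above, whether a simulator must be interrupted to learn its Gaussian noise is decided by its Hamiltonian. A strictly local conserved operator allows some noise to hide from every uninterrupted experiment. In its absence, operator spreading records the kernels in local time traces.

Three limitations remain. First, for general couplings at a single speed we need weak noise, because $g\rho^{2-r}$ in Eq. (10) does not shrink with $\rho$ when $r\ge2$. Propositions 2 and 3 remove this restriction in many cases, but we have not removed it in all. Second, Lemma 3 gives no explicit bound on $r$, so the noise threshold may be small and the constants large. Third, our sample bounds assume a translation-invariant target. The protocol of Ref. [1] needs neither weak noise nor translation invariance.

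It would be useful to obtain gate-free sample bounds for strongly disordered simulators, where spreading can be slow in rare regions.

## Appendix A: Bounds on the Dyson series

*Proof of Lemma 4.* We extend the standard count of nested commutators [12] to chords. Split $\mathcal L$ into its Pauli terms, and split each earlier chord end into its left and right multiplications. If $P_O$ has weight $w$, then after $j$ vertices the operator is a multiple of one Pauli string, of weight at most $w+Cj$.

There are at most $C(w+j)$ nonvanishing choices for the next vertex:

- A commutator must overlap the current string. If it opens a chord, there are $O(1)$ choices for the partner label $b$.
- Otherwise the vertex closes one of at most $j$ open chords, on one of two sides.

The number of terms with $n$ vertices is therefore at most $C^n\prod_{j<n}(w+j)\le2^w(2C)^nn!$.

Rescale the times by $t_i=tx_i$. A term with $n$ unpinned vertices is $t^n$ times an integral over a simplex of volume $1/n!$. Each chord contributes a factor $K_{ab}(t(x_i-x_j))$ or its barred version, whose $\rho$-norm is at most $\|K\|_\rho$. At most two vertices are pinned, so these terms have total norm at most

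$$2^wC^{n+2}(n+1)(n+2)\rho^n .$$

This is summable for $\rho\le t_0$, with $t_0$ independent of $w$. That proves the first claim.

For the second claim, change the error factors of a term of $\mathcal N$ one at a time. There are at most $n+2$ of them. Changing coherent errors contributes at most $C|\mu-\tilde\mu|$ in total.

When a chord is changed, at least one other error factor remains. If that factor is a coherent error, it is at most $\nu$, and $n\ge1$. If it is a chord, its norm is at most $2g$, and $n\ge2$. Summing over $n$ gives $C(\nu\rho+g\rho^2)\|K-\tilde K\|_\rho$. ∎

## Appendix B: Operator spreading

Relations between arrested spreading and strictly local symmetries have been studied in other settings [13, 14]. We need a form that is uniform over a space of initial operators.

We work on $\mathbb Z^D$. For finitely supported $B$ and $|t|\le t_0$, Appendix A shows that the series for $\alpha_tB$ converges, with absolutely summable Pauli coefficients. For real $t$, the map $\alpha_t$ preserves products [12].

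### 1. Proof of Lemma 3

Let $V=\operatorname{span}\mathcal S$, and suppose that all the determinants vanish identically. Then for each $t\in(0,t_0)$ there is a nonzero $B_t\in V$ such that

$$Y=\alpha_tB_t=\sum_{P\in\mathcal P}y_PP .$$

*Step 1: $Y$ has finite support.* As a finite matrix, $B_t$ is annihilated by a monic polynomial $p$ of some degree $n\ge1$. Hence $p(Y)=0$.

Suppose infinitely many $y_P$ are nonzero. Choose $n$ of the corresponding strings, $P_1,\dots,P_n$, at mutual distances greater than $2R$. A product of strings from $\mathcal P$ that is proportional to $P_1\cdots P_n$ needs a separate factor meeting each $P_i$. If it has only $n$ factors, their supports are disjoint, so they are the $P_i$ in some order. The coefficient of $P_1\cdots P_n$ in $p(Y)$ is thus $n!\prod_iy_{P_i}\ne0$, a contradiction.

*Step 2: passage to power series.* There are countably many finite regions. Hence one region $X$ contains the support of $\alpha_tB_t$ for uncountably many $t$.

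Consider the matrix $\operatorname{tr}(Q\,\alpha_tP)$, with $P\in\mathcal S$ and $Q$ not supported in $X$. Its minors of size $|\mathcal S|$ are analytic and vanish at all these $t$, so they vanish identically. The matrix therefore has a null vector over the field of formal Laurent series.

Multiplying by a power of $t$, we obtain a nonzero power series $v(t)$ with coefficients in $V$ such that

$$e^{t\mathcal L}v(t)=u(t),\tag{B1}$$

where every coefficient of $u$ is traceless and supported in $X$.

*Step 3: no nonzero polynomial in $\mathcal L$ annihilates a nonzero traceless local operator.* Otherwise $\mathcal L$ has a finite-dimensional invariant space of such operators, and hence an eigenvector $\mathcal LQ=zQ$.

Since $\mathcal L$ is anti-Hermitian for the trace inner product, $z$ is imaginary. Thus $\mathcal L(Q^\dagger Q)=0$. By hypothesis, $Q^\dagger Q=\beta\mathbb 1$ with $\beta>0$, and then also $QQ^\dagger=\beta\mathbb 1$. Let $H'$ be the sum of the terms of $H_0$ that meet $Q$. Then

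$$z\beta=\operatorname{tr}(Q^\dagger\mathcal LQ)=i\operatorname{tr}\big(H'(QQ^\dagger-Q^\dagger Q)\big)=0 .$$

So $Q$ is a local conserved operator, contrary to the hypothesis.

*Step 4: the exponential is not rational.* Regard the traceless local operators as a $\mathbb C[x]$-module, with $x$ acting as $\mathcal L$. By Step 3, this module is torsion-free. The submodule generated by $V$ and the traceless operators on $X$ is finitely generated. It is therefore free, because $\mathbb C[x]$ is a principal ideal domain.

Choose a basis, and a coordinate in which $v$ is nonzero. Equation (B1) becomes

$$e^{tx}v(t,x)=u(t,x).$$

The coefficients of $v$ and $u$ lie in finite-dimensional spaces. Both are therefore polynomials in $x$, of degree at most some $q$, with coefficients in $\mathbb C[[t]]$.

Applying $\partial_x^{q+1}$ gives $(t+\partial_x)^{q+1}v=0$. But the leading coefficient in $x$ of the left side is $t^{q+1}$ times that of $v$, which is nonzero. This contradiction proves the lemma. ∎

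### 2. Examples

Let $H_0$ have nearest-neighbor couplings $\sum_\beta J_\beta\sigma_i^\beta\sigma_j^\beta$ and a uniform field, and suppose $Q$ is a local conserved operator. Take a site $i$ in its support with largest first coordinate, and let $j=i+e_1$.

The part of $[H_0,Q]$ that acts nontrivially on $j$ is $\sum_\beta J_\beta[\sigma_i^\beta,Q]\sigma_j^\beta$. So $Q$ commutes with $\sigma_i^\beta$ whenever $J_\beta\ne0$. If two couplings are nonzero, $Q$ acts trivially on $i$, a contradiction. If $Q$ is a sum of single-qubit operators, the displayed part has weight two, so the same argument verifies the hypothesis of Proposition 2(a).

For the Ising model, with $J_z\ne0$ and transverse field $h\sigma^x$, $h\neq0$, we get $[\sigma^z_i,Q]=0$. The part of $[H_0,Q]$ that anticommutes with $\sigma_i^z$ is then $h[\sigma_i^x,Q]$. This must vanish too, so again $Q$ acts trivially on $i$.

## Appendix C: Indistinguishable environments

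*Proof of Proposition 1(b).* Taking its Hermitian or anti-Hermitian part, we may assume the conserved operator is Hermitian. Let $Q_1,Q_2$ be two translates of it with disjoint supports, and let $R$ be at least the diameter of their joint support.

Let $\zeta_1,\zeta_2$ be independent, real, centered, stationary Gaussian processes with covariance $\gamma e^{-t^2}$. For each sign, define classical fields by

$$\xi_1+i\xi_2=e^{\pm it}(\zeta_1+i\zeta_2),$$

and take $H(t)=H_0+\xi_1(t)Q_1+\xi_2(t)Q_2$. These fields are stationary and Gaussian, with

$$\mathbb E\,\xi_i(t)\xi_i(0)=\gamma e^{-t^2}\cos t,\qquad\mathbb E\,\xi_1(t)\xi_2(0)=\mp\gamma e^{-t^2}\sin t .$$

For small $\gamma$, both models satisfy Eq. (2). Their first kernel derivatives differ.

The three terms of $H(t)$ commute, so the propagator is $e^{-iH_0t}e^{-i\phi_1Q_1-i\phi_2Q_2}$, where $\phi_i=\int_0^t\xi_i$. The variances of $\phi_1$ and $\phi_2$ do not depend on the sign. Their covariance is the integral of an odd function of $s-s'$ over $[0,t]^2$, and so it is zero. The two channels therefore agree at every $t$. ∎

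## Appendix D: On-site baths

*Proof of Proposition 3.* Suppose first that a traceless single-qubit operator $Q\neq0$ commutes with $H_S$. We may take it Hermitian, with $Q^2=\mathbb 1$. Couple only $Q$ to a bath, with kernel $e^{\pm it-t^2}$.

All vertices then commute as superoperators. The imaginary part of the kernel multiplies $\{Q,[Q,\cdot\,]\}=0$, which is the cancellation noted at second order in Ref. [1]. Both signs therefore give the same channel.

Conversely, suppose there is no such $Q$. Since $\mathcal E'(0)$ determines $H_S$, we may set $H_0=H_S$ and $\mu=0$. Suppose $K$ and $\tilde K$ give the same channel, and that $\Delta=K-\tilde K$ has lowest nonzero order $t^m$.

*Step 1: isolating the linear term.* Regard $\log(\alpha_{-t}\mathcal E(t))$ as a formal series in independent variables: the Pauli coefficients of $H_S$, and the Taylor coefficients of $K$ and $\bar K$. A monomial with $h$ Hamiltonian variables and with kernel variables of orders $m_1,\dots,m_p$ carries the power $t^{h+\sum_i(m_i+2)}$. It acts only on the $w$ sites that its variables touch.

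These sites must be connected by its two-qubit Hamiltonian variables. If they were not, setting all other variables to zero would make $\alpha_{-t}\mathcal E$ a tensor product, whose logarithm has no mixed monomials. Hence $h\ge w-1$.

A monomial that distinguishes $K$ from $\tilde K$ has some $m_i\ge m$. If also $p\ge2$, its order is at least $w+m+3$.

Say that a series of superoperators has *type $n$* if $\chi_{PQ}=O(t^{n+w})$ whenever the joint support of $P$ and $Q$ has $w$ sites. Let $\Lambda$ be the $p=1$ part of the logarithm, evaluated at $\Delta$. Since the two logarithms agree, $\Lambda$ has type $m+3$.

Differentiation lowers the type by at most one. So does the commutator with $\mathcal L$, which adds at most one site. The part of $\mathcal E$ that is linear in the kernel, evaluated at $\Delta$, is $\alpha_t\Lambda$. Lemma 1 therefore gives

$$\alpha_{-t}\Phi_t(\Delta,\bar\Delta)=\Lambda''+[\mathcal L,\Lambda'],$$

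and this has type $m+1$.

Choose $a$, on a site $j$, whose row of $\Delta$ has order exactly $m$. Divide $\sum_b\Delta_{ab}(t)P_b$ by $t^m$ and replace $t$ by $-t$. This gives a series $B(t)=B_0+tB_1+\dots$ of traceless operators on $j$, with $B_0\ne0$. By Eq. (7),

$$\operatorname{tr}\big(Q\,\alpha_tB(t)\big)=O(t^{w+1})\tag{D1}$$

for every string $Q$ of weight $w\in\{2,3\}$ whose support contains $j$.

*Step 2: Eq. (D1) has no solution.* Let $H_{jk}$ be the weight-two part of $H_S$ on $\{j,k\}$.

At order $t$ and weight two, Eq. (D1) gives $[H_{jk},B_0]=0$ for every neighbor $k$. A nonzero traceless $2\times2$ matrix commutes with no traceless matrix other than its own multiples. After rescaling $B$, we therefore have

$$B_0=Z,\qquad H_{jk}=Z\otimes J_k,$$

where $Z$ is Hermitian with $Z^2=\mathbb 1$, and each $J_k$ is nonzero and traceless. Put $Y=\mathcal LZ$. This operator acts on $j$ alone and anticommutes with $Z$. It is nonzero by hypothesis.

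At order $t^2$ and weight two, we get $[H_{jk},B_1+Y/2]=0$. Hence $B_1=-Y/2+zZ$ for some scalar $z$.

The coefficient of $t^3$ is $\mathcal L^3B_0/6+\mathcal L^2B_1/2+\mathcal LB_2+B_3$. Its weight-three part is that of

$$\Big(\frac16-\frac14\Big)\mathcal L^2Y .$$

For two neighbors $k\ne l$ of $j$, the part of $\mathcal L^2Y$ with support $\{j,k,l\}$ is

$$-8\,Y\otimes J_k\otimes J_l-[Z,Y]\otimes[H_{kl},J_k+J_l].$$

This is nonzero, because $Y$ and $[Z,Y]$ are linearly independent. That contradicts Eq. (D1), so $\Delta$ vanishes to all orders. ∎
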